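# Non-Binary Subspace Memories Near Full Capacity Are Sparse: Structure, Learning and Limits on Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study associative memories whose patterns have entries in $\{0,\dots,Q-1\}$ and lie in a real subspace. Salavati, Kumar and Shokrollahi obtain exponential capacity in this model by multiplying $\upsilon$-ary messages by a sparse integer matrix. We prove a converse. If an arbitrary real matrix turns a fraction $e^{-D}$ of the messages into valid patterns, then it is within rank $O(D)$ of an integer matrix whose columns have $\ell_1$-norm at most $(Q-1)/(\upsilon-1)$. The implied constant depends only on $Q$, and the dependence on $D$ is optimal. Nothing is assumed about the norm or the dimensions of the matrix.

The proof gives a learning algorithm. For any set of $Q^ke^{-D}$ patterns in dimension $k$, all but $O(D)$ constraints in a suitable dual basis have constant degree outside a common set of $O(D)$ neurons, and such a basis can be found in polynomial time. The theorem also separates these memories from linear codes. Relative distance $\delta$ forces $D=\Omega(k\delta\log(1/\delta))$, which is tight, and linear pattern completion stays bounded away from the Shannon capacity at every erasure rate.

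## I. Introduction

An associative memory stores patterns in the weights of a neural network and restores them from corrupted queries. The Hopfield network [2] does this for about $n/\log n$ random patterns of length $n$ [3], whereas an error correcting code protects exponentially many words. Salavati, Kumar and Shokrollahi [1] proposed to close this gap by giving the patterns the structure of a linear code. Since neurons add real numbers, the code is a real subspace. Since neurons have finitely many states, only the points of the subspace in $\{0,\dots,Q-1\}^n$ are patterns.

These two requirements are hard to meet together, because a typical subspace contains almost no such points. In [1] they are met by taking all vectors $uG$, where $u\in\{0,\dots,\upsilon-1\}^k$ and $G$ is an integer matrix sparse enough that no entry overflows. Three questions remain. First, [1] observes that many messages stay valid when the sparsity condition is violated. Can a substantially different generator be used? Second, recall needs sparse constraints, and [1] points out that a subspace need not have any. Does a large number of patterns guarantee them? Third, can a real subspace memory be as efficient as a linear code over a finite field?

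We approach all three through one inverse theorem (Theorem 9). Suppose that a real matrix $G$ produces a valid pattern for a fraction $e^{-D}$ of the messages. Then
$$G=G_0+L,\qquad \operatorname{rank}L\le K(Q)\,D,$$
where $G_0$ is an integer matrix and every column $g$ of $G_0$ satisfies $(\upsilon-1)\|g\|_1\le Q-1$. This inequality is exactly the no-overflow condition behind the construction in [1]. The theorem gives information for all $D$ up to a constant multiple of $k$, so the valid messages may be an exponentially small fraction of the total. The number of neurons may be arbitrarily large compared with $k$.

For learning, it follows that near full capacity the size of the pattern set alone guarantees sparse constraints, and that they can be found efficiently (Theorem 8). For recall, it follows that the gap to linear codes cannot be closed completely. A $k$-dimensional linear code can have $Q^k$ words and linear distance. A real subspace memory with linear distance must give up an exponential factor, and we determine the order of the exponent (Theorem 10). Linear codes also reach the capacity of the erasure channel by solving their constraints, and real subspace memories do not (Theorem 11).

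Section II gives the model and reviews earlier work. Section III presents the learning algorithm and its analysis. Section IV proves the inverse theorem, and Section V applies it to recall. Section VI lists open problems. Two routine estimates are proved in the appendices.

## II. Problem Formulation and the Neural Model

### A. The Model

Write $[q]=\{0,\dots,q-1\}$. The Euclidean norm is $|\cdot|$, and the operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The network has $n$ pattern neurons with states in $[Q]$. A constraint neuron compares a weighted sum $w\cdot x$ with a fixed bias.

**Definition 1.** Let $2\le\upsilon\le Q$. A *memory* consists of a real $k\times n$ matrix $G$ with columns $g_1,\dots,g_n$, an offset $c\in\mathbb R^n$, and a non-empty set of messages $S\subseteq[\upsilon]^k$, such that
$$x(u)=uG+c\in[Q]^n\qquad\text{for all }u\in S.$$
The vectors $x(u)$ are its *patterns*, and its *deficiency* is
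$$D=k\ln\upsilon-\ln|S|.$$
A *constraint* is a vector $w$ with $Gw=0$. The memory is *systematic* if, after reordering the neurons, the first $k$ entries of $uG+c$ equal $u$ for every $u$.

The memories constructed in [1] have $c=0$ and $D=0$. The definition also covers any set of $C$ patterns whose affine hull has dimension $k$. Indeed, some $k$ coordinates determine all the others on the hull. Taking them as the message gives a systematic memory with $\upsilon=Q$ and $C=Q^ke^{-D}$. In particular $C\le Q^k$, which is Odlyzko's bound [9].

### B. The Problem

*1) The learning phase.* We are given the subspace and random examples of the patterns. We want a basis of the constraints that is as sparse as possible, and we want to know when a sparse basis must exist.

*2) The recall phase.* We are given a pattern with some entries changed or erased. We want to know how close to $Q^k$ the number of patterns can be if the original is to be restored.

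### C. Related Works

The model of [1] was extended in [4] to correct a linear number of random errors. Mazumdar and Rawat [5] used dictionary learning to recover a random sparse constraint matrix and to correct $n/\operatorname{polylog}n$ adversarial errors. Chaudhuri and Fiete [6] built networks of exponential capacity from expander codes, and Lucas and Krotov [7] studied dense associative memories that learn low-density parity-check codes. In these works, sparse or local constraints are part of the hypothesis. Without such a hypothesis, finding a sparsest null-space basis is NP-hard [8].

Melo and Winter [10] and Groenland and Johnston [11] studied the possible numbers of binary points in a subspace, in particular those close to $2^k$. Kupavskii and Weltge [12] showed that, for a binary matrix of rank $k$, the number of distinct rows times the number of distinct columns is at most $(k+1)2^k$. Inequalities of Halász type [13] improve Odlyzko's bound when the constraint matrix has several disjoint sets of columns of large rank. They are effective when the constraints are few.

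The closest earlier result is due to Aaronson and Nguyen [14]. They ask for the structure of a real $n\times n$ matrix that maps a fraction $n^{-O(1)}$ of $\{\pm1\}^n$ into $\{\pm1\}^n$. They show that, after deleting $O(n^{1-\epsilon})$ rows and columns for any fixed $0<\epsilon<1$, it is the sum of a matrix of bounded rank and a $\{0,\pm1\}$-matrix with at most one non-zero entry per row. They also describe the additive structure of the first summand, which we do not. In our notation their setting is $\upsilon=Q=2$, $k=n$ and $D=O(\log n)$.

Their proof uses inverse Littlewood–Offord theory. Ours uses other known ideas. Conditioning on a few variables to remove correlations comes from correlation rounding [15]. The principle that a nearly discrete linear form in independent variables is nearly sparse is that of Friedgut, Kalai and Naor [16]. The last step of Theorem 9 is the density argument of [17].

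### D. Solution Overview

For a uniformly random message, a linear form is nearly integer-valued only if its coefficients are nearly integers. Restricting to $S$ can make some forms behave exceptionally. Concentration of measure shows that a well-conditioned family contains only $O(D)$ exceptions.

The difficulty is that the columns of $G$ need not be well conditioned. They may be huge, nearly dependent and exponentially numerous. We therefore measure a column by its variance on the patterns, after regression on a set of *hub* neurons. In each round, we add to the hubs a maximal nearly uncorrelated family of neurons that have no sparse approximation yet. Such a family must be small, and adding it lowers the variance of every remaining neuron. After a constant number of rounds, all neurons have sparse approximations. The approximation errors are integer-valued and nearly predictable, and a counting argument turns this into an exact bound on their rank.

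## III. Learning Phase

### A. Overview of the proposed algorithm

Fix a memory. We use the following constants, which we have not optimized:
$$s=100Q^2,\quad M=101Q^3,\quad \varepsilon=\tfrac1{300},\quad \tau=\frac{1}{10^5Q^2},\quad \alpha=\frac1{100M^2},\quad \kappa=10^{17}Q^{12}.$$
Note that $\alpha\le\tau/2$. Let $\mu$ be the center of $[\upsilon]^k$ and let $\psi(t)=1-\cos2\pi t$. Then
$$8\operatorname{dist}(t,\mathbb Z)^2\le\psi(t)\le20\operatorname{dist}(t,\mathbb Z)^2. \tag{1}$$

Under $\mathbb E$, the message $u$ is uniform on $S$ and $x=x(u)$, while $\tilde u$ is uniform on all of $[\upsilon]^k$. The algorithm works with a *training distribution* on $S$, whose expectation is written $\hat{\mathbb E}$.

**Definition 2.** The training distribution is *faithful* if $|\hat{\mathbb E}f-\mathbb Ef|\le\alpha$ for all functions of the following two forms:

- $f=\psi(\phi(u,x))$, where $\phi$ is a real affine function;
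- $f=(w\cdot(u-\mu))^2$, where $|w|\le1$.

The uniform distribution on $S$ is trivially faithful, and this is the only case needed in Sections IV and V. For learning we use examples.

**Lemma 1.** *There is an absolute constant $a$ with the following property. If $k\le n$ and $n\ge2$, the empirical distribution of $N\ge Q^an^2\ln n$ independent uniform examples is faithful with probability at least $1-1/n$.*

*Proof.* See Appendix A. ∎

From now on the training distribution is faithful. For a set $J$ of neurons, let $m_J(x_J)$ be a least-squares affine predictor of $u$ from $x_J$ under this distribution. Let $\Sigma_J$ be the covariance matrix of the residual $u-m_J(x_J)$. For $b\in\mathbb R^k$ put
$$\|b\|_J^2=b^T\Sigma_Jb=\min_{\theta\text{ affine}}\hat{\mathbb E}\,\big(b\cdot u-\theta(x_J)\big)^2 .$$
This seminorm can only decrease as $J$ grows. More precisely, for $J'\supseteq J$, the value $\|b\|_{J'}$ is the $\|\cdot\|_J$-distance from $b$ to the span of $\{g_j:j\in J'\setminus J\}$. Since $x_j\in[Q]$, we have $\|g_j\|_J^2\le Q^2/4$.

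Call neuron $j$ *settled for $J$* if there is $z\in\mathbb Z^k$ with
$$\|z\|_1\le s\qquad\text{and}\qquad\|g_j-z\|_J^2\le\varepsilon. \tag{2}$$
A settled neuron stays settled when $J$ grows.

> **Algorithm 1: Hub selection**
>
> 1. Set $J\leftarrow\emptyset$.
> 2. While some neuron is not settled for $J$, perform a *round*:
>    - Set $J'\leftarrow J$.
>    - While some $j$ that is not settled for $J$ satisfies $\|g_j\|_{J'}^2\ge\|g_j\|_J^2-\tau$, add one such $j$ to $J'$.
>    - Set $J\leftarrow J'$.
> 3. Output $J$ and a matrix $Z$ whose column $z_j$ satisfies (2), for each $j$.

Every test is a least-squares computation on the second moments of the examples. There are at most $(2k+1)^s$ candidates for $z$. Thus, for fixed $Q$, a round takes polynomial time.

### B. Comparison with uniform messages

Put $\Delta_J=D+|J|\ln Q$. The next lemma says that this is the cost of restricting to $S$ and revealing the hubs.

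**Lemma 2.** *For every $\Psi:[\upsilon]^k\times[Q]^J\to\mathbb R\cup\{-\infty\}$,*
$$\mathbb E\,\Psi(u,x_J)\le\Delta_J+\max_{y\in[Q]^J}\ln\mathbb E\,e^{\Psi(\tilde u,y)} .$$

*Proof.* By Jensen's inequality and the definition of $D$,
$$e^{\mathbb E\Psi(u,x_J)}\le\mathbb E\,e^{\Psi(u,x_J)}\le e^D\sum_{y}\mathbb E\,e^{\Psi(\tilde u,y)}.$$
The sum has $Q^{|J|}$ terms. ∎

We need the following form of the bounded differences inequality, which is given by the entropy method [18, Sec. 6.1]. For $F:[\upsilon]^k\to\mathbb R$, let $\operatorname{osc}_iF(u)$ be the maximum minus the minimum of $F$ when only coordinate $i$ of $u$ varies. If $\sum_i(\operatorname{osc}_iF(u))^2\le v$ for every $u$, then
$$\ln\mathbb E\,e^{\lambda(F(\tilde u)-\mathbb EF(\tilde u))}\le\lambda^2v/8\qquad\text{for all real }\lambda. \tag{3}$$

**Lemma 3.** *Let $B$ have rows $b_1,\dots,b_m\in\mathbb R^k$, with $\|B\|_{\rm op}\le\beta$ and $\beta\ge1$. Let $d_t$ be the Euclidean distance from $b_t$ to $\mathbb Z^k$. For any affine functions $\theta_1,\dots,\theta_m$,*
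$$\sum_t\min(1,d_t^2)\le40\sum_t\hat{\mathbb E}\operatorname{dist}\big(b_t\cdot u-\theta_t(x_J),\mathbb Z\big)^2+2\alpha m+80Q^2\beta^2\sqrt{m\Delta_J}.$$

*Proof.* Let $F(u,y)=\sum_t\psi(b_t\cdot u-\theta_t(y))$. We first bound its mean for uniform messages. Group the elements of $[\upsilon]$ into consecutive pairs. The pairs cover at least two thirds of $[\upsilon]$, so for real $\omega$,
$$|\mathbb E\,e^{2\pi\mathrm i\omega\tilde u_1}|\le1-\tfrac23(1-|\cos\pi\omega|)\le e^{-2\operatorname{dist}(\omega,\mathbb Z)^2}.$$
Here we used $|\cos\pi\omega|\le1-4\operatorname{dist}(\omega,\mathbb Z)^2$. By independence of the coordinates, for every $y$,
$$\mathbb EF(\tilde u,y)\ge\sum_t\big(1-e^{-2d_t^2}\big)\ge A:=\tfrac12\sum_t\min(1,d_t^2).$$

Next we bound the oscillations. Fix $u$ and $y$, and let $\zeta_t=\psi'(b_t\cdot u-\theta_t(y))$. We have $|\psi'|\le2\pi$ and $|\psi''|\le4\pi^2$. Taylor's formula gives
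$$\operatorname{osc}_iF\le Q\,|(B^T\zeta)_i|+4\pi^2Q^2|Be_i|^2 .$$
Moreover $|B^T\zeta|^2\le4\pi^2\beta^2m$ and $\sum_i|Be_i|^4\le\beta^2\|B\|_F^2\le\beta^4m$. Therefore
$$\sum_i(\operatorname{osc}_iF)^2\le8\pi^2Q^2\beta^2m+32\pi^4Q^4\beta^4m\le v:=3200\,Q^4\beta^4m .$$

Apply Lemma 2 to $\Psi=\lambda(A-F)$ with $\lambda>0$, and use (3). This gives $A-\mathbb EF(u,x_J)\le\Delta_J/\lambda+\lambda v/8$. The infimum of the right side is $40Q^2\beta^2\sqrt{m\Delta_J}$. Finally, $\mathbb EF(u,x_J)\le\hat{\mathbb E}F(u,x_J)+\alpha m$ by faithfulness, and (1) completes the proof. ∎

It follows that the messages have few weak minor components, even after regression on the hubs.

**Lemma 4.** *At most $3\cdot10^5Q^4\Delta_J$ eigenvalues of $\Sigma_J$ are smaller than $1/100$.*

*Proof.* Let $v_1,\dots,v_m$ be orthonormal eigenvectors for these eigenvalues, and put $b_t=v_t/2$. All entries of $b_t$ lie in $[-\frac12,\frac12]$, so $d_t=\frac12$. Take $\theta_t=b_t\cdot m_J$ and $\beta=1$. Each expectation in Lemma 3 is at most $\|b_t\|_J^2\le1/400$. Hence
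$$\frac m4\le\frac m{10}+2\alpha m+80Q^2\sqrt{m\Delta_J}.$$
Since $\alpha\le10^{-3}$, the bound follows. ∎

We also need an upper bound on second moments.

**Lemma 5.** *If $\|\Gamma\|_{\rm op}\le\beta$, then $\mathbb E|\Gamma(u-\mu)|^2\le\frac12Q^2\|\Gamma\|_F^2+Q^2\beta^2D$.*

*Proof.* See Appendix B. ∎

### C. Convergence analysis

The main step is to bound the length of a round independently of $n$ and $k$.

**Lemma 6.** *A round that starts from $J$ adds at most $\kappa\Delta_J$ neurons.*

*Proof.* Suppose that it adds $j_1,\dots,j_m$ in this order, with $m>\kappa\Delta_J$. By the choice of $\kappa$,
$$2\cdot10^5Q^6\Delta_J\le\tau m,\qquad2000\,Q^4\sqrt{m\Delta_J}\le\tau m. \tag{4}$$
Write $f_t=g_{j_t}$. We show that some $j_t$ was settled for $J$, which is a contradiction.

*Step 1: passing to a well-conditioned family.* Obtain $h_t$ from $f_t$ by subtracting a nearest point, in $\|\cdot\|_J$, of the span of $f_1,\dots,f_{t-1}$. The vectors $\Sigma_J^{1/2}h_t$ are pairwise orthogonal and have length at most $Q/2$. By Pythagoras' theorem and the selection rule,
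$$\|f_t-h_t\|_J^2=\|f_t\|_J^2-\|h_t\|_J^2\le\tau .$$

Let $P$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma_J$ with eigenvalue at least $1/100$. It commutes with $\Sigma_J$. Put $b_t=Ph_t$. For real $a_1,\dots,a_m$,
$$\Big|\sum_ta_tb_t\Big|^2\le100\,\Big\|\sum_ta_th_t\Big\|_J^2\le25Q^2\sum_ta_t^2 .$$
So the matrix $B$ with rows $b_t$ has $\|B\|_{\rm op}\le5Q$. By Bessel's inequality and Lemma 4,
$$\sum_t\|h_t-b_t\|_J^2=\sum_t\big|(\mathrm{Id}-P)\Sigma_J^{1/2}h_t\big|^2\le\frac{Q^2}4\operatorname{rank}(\mathrm{Id}-P)\le10^5Q^6\Delta_J .$$
Together with (4), these estimates give
$$\sum_t\|f_t-b_t\|_J^2\le2\tau m+2\cdot10^5Q^6\Delta_J\le3\tau m. \tag{5}$$

*Step 2: most $b_t$ are close to integer vectors.* Let $\theta_t=(b_t-f_t)\cdot m_J-c_{j_t}$. Since $x_{j_t}=f_t\cdot u+c_{j_t}$,
$$b_t\cdot u-\theta_t(x_J)=x_{j_t}+(b_t-f_t)\cdot\big(u-m_J(x_J)\big).$$
As $x_{j_t}$ is an integer, the $t$-th expectation in Lemma 3 is at most $\|f_t-b_t\|_J^2$. That lemma with $\beta=5Q$, combined with (4), (5) and $2\alpha\le\tau$, yields
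$$\sum_t\min(1,d_t^2)\le122\,\tau m .$$
Let $T=\{t:d_t\le1\}$. Then $|T|\ge m/2$ and $\sum_{t\in T}d_t^2\le122\tau m$.

*Step 3: rounding.* Round each entry of $B$ to a nearest integer. Call the result $\bar B$, with rows $\bar b_t$. A number $b$ that rounds to a non-zero integer $\bar b$ has $|b|\ge\frac12$, so $|\bar b|\le2|b|\le4b^2$. Every row and column of $B$ has length at most $5Q$. Hence every row and column of $\bar B$ has $\ell_1$-norm at most $100Q^2=s$. By Schur's test, $\|\bar B\|_{\rm op}\le s$.

Let $\Gamma$ have rows $b_t-\bar b_t$ for $t\in T$. These rows have length at most $1$. Also $\|\Gamma\|_{\rm op}\le105Q^2$ and $\|\Gamma\|_F^2\le122\tau m$. Faithfulness, Lemma 5 and (4) give
$$\sum_{t\in T}\|b_t-\bar b_t\|_J^2\le\hat{\mathbb E}|\Gamma(u-\mu)|^2\le61Q^2\tau m+105^2Q^6D+\alpha m\le62Q^2\tau m .$$
With (5), we obtain $\sum_{t\in T}\|f_t-\bar b_t\|_J^2\le126Q^2\tau m$. So some $t\in T$ has
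$$\|f_t-\bar b_t\|_J^2\le252Q^2\tau<\varepsilon .$$
Since $\|\bar b_t\|_1\le s$, neuron $j_t$ was settled for $J$. ∎

We now bound the number of rounds and pass from small variance to small rank. Let
$$K_1=(1+\kappa\ln Q)^{25000Q^4}.$$

**Theorem 7.** *Algorithm 1 stops after at most $25000Q^4$ rounds. Its output satisfies $\Delta_J\le K_1D$ and*
$$\operatorname{rank}(G-Z)\le2K_1D .$$

*Proof.* If $j$ is unsettled at the start of a round, the stopping rule of that round shows that $\|g_j\|_J^2$ drops by more than $\tau$. This quantity starts at no more than $Q^2/4$. Hence there are at most $Q^2/(4\tau)=25000Q^4$ rounds. By Lemma 6, each round multiplies $\Delta_J$ by at most $1+\kappa\ln Q$. Thus $\Delta_J\le K_1D$ at the end.

Put $\ell_j=g_j-z_j$ and
$$\xi_j(u)=x_j(u)-z_j\cdot u=\ell_j\cdot u+c_j .$$
On $S$, the values of $\xi_j$ lie in a set of $M$ consecutive integers. By (2), there is an affine $\theta_j$ with $\hat{\mathbb E}(\xi_j-\theta_j(x_J))^2\le\varepsilon$. Apply faithfulness and (1) to $\psi\big((\xi_j-\theta_j(x_J))/M\big)$. This gives
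$$\mathbb E\operatorname{dist}\big(\xi_j-\theta_j(x_J),M\mathbb Z\big)^2\le\frac{20\varepsilon+\alpha M^2}8\le\frac1{100}. \tag{6}$$

Let $r=\operatorname{rank}(G-Z)$, and choose a set $R$ of $r$ neurons whose vectors $\ell_j$ are independent. Define
$$\Psi(u,y)=-10\sum_{j\in R}\operatorname{dist}\big(\xi_j(u)-\theta_j(y),M\mathbb Z\big)^2$$
for $u\in S$, and $\Psi=-\infty$ for $u\notin S$.

The vector $(\xi_j)_{j\in R}$, together with $k-r$ suitable coordinates of $u$, determines $u$. So each value of this vector is taken by at most $\upsilon^{k-r}$ messages. Also, for every real $\theta$, the sum of $e^{-10\operatorname{dist}(i-\theta,M\mathbb Z)^2}$ over $M$ consecutive integers $i$ is at most
$$\sum_{i\in\mathbb Z}e^{-10(i-\theta)^2}\le\sum_{l\ge0}e^{-10(l/2)^2}<e^{0.08}.$$
Therefore $\mathbb E\,e^{\Psi(\tilde u,y)}\le(e^{0.08}/\upsilon)^r$ for every $y$. Lemma 2 and (6) now give
$$-0.1\,r\le\Delta_J+r\,(0.08-\ln\upsilon).$$
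Since $\ln\upsilon>0.69$, we conclude that $r\le2\Delta_J$. ∎

### D. Finding sparse constraints

In a systematic memory the message is part of the pattern, so the algorithm needs only examples of patterns.

**Theorem 8.** *Fix $Q$. Given the generator of a systematic memory and $O(n^2\ln n)$ uniformly random patterns, one can compute a basis of the constraints and a set $H$ of neurons using polynomially many arithmetic operations. With probability at least $1-1/n$, there is $r\le2K_1D$ such that:*

1. *$|H|\le(s+1)r$;*
2. *all but $r$ of the basis vectors have at most $s+1$ non-zero entries outside $H$, and these entries are integers.*

*Proof.* Run Algorithm 1 on the examples. By Lemma 1, we may assume that Theorem 7 applies. For $j>k$, let $w_j=e_j-(z_j,0)\in\mathbb Z^n$. This vector has at most $s+1$ non-zero entries, and $Gw_j=\ell_j$.

Choose $R\subseteq\{k+1,\dots,n\}$ so that $(\ell_i)_{i\in R}$ is a basis of the span of $\ell_{k+1},\dots,\ell_n$. Then $r=|R|\le2K_1D$. Let $H$ be the union of the supports of the $w_i$ with $i\in R$.

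For $j>k$ outside $R$, write $\ell_j=\sum_{i\in R}a_{ji}\ell_i$ and take the constraint $w_j-\sum_{i\in R}a_{ji}w_i$. It agrees with $w_j$ outside $H$. For $j\in R$, take the constraint $e_j-(g_j,0)$. On the last $n-k$ coordinates, these $n-k$ vectors form a triangular matrix with unit diagonal after reordering. So they are a basis. ∎

**Remark 1.** For the sparse constraints, the neurons in $H$ only set the biases. Some dense constraints must be allowed. For even $k$, take binary messages and one extra binary neuron $u_1+\dots+u_k-k/2$. Then $D=O(\ln k)$, and the only constraint involves every neuron.

## IV. Pattern Retrieval Capacity

Call an integer matrix *admissible* if each of its columns $g$ satisfies
$$(\upsilon-1)\|g\|_1\le Q-1 .$$
For such a matrix, a suitable offset makes all $\upsilon^k$ messages valid. The generators of [1] are admissible. Our main theorem says that every generator is close to an admissible one, with the distance controlled by the deficiency.

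**Theorem 9.** *There is a constant $1\le K=K(Q)\le\exp(O(Q^4\ln Q))$ with the following property. Let $2\le\upsilon\le Q$, let $G$ be any real $k\times n$ matrix, and let $c\in\mathbb R^n$. Suppose that $uG+c\in[Q]^n$ for all $u$ in a set $S\subseteq[\upsilon]^k$ of size $\upsilon^ke^{-D}$. Then*
$$G=G_0+L,$$
*where $G_0$ is admissible and $\operatorname{rank}L\le KD$. Moreover, $uL$ takes at most $e^{KD}$ values as $u$ ranges over $S$.*

*Proof.* Apply Theorem 7 with the uniform distribution on $S$, and keep the notation $Z$, $\xi_j$, $R$ and $r$ from its proof. It remains to reduce the $\ell_1$-norms of the columns from $s$ to the exact bound.

The vector $(\xi_j)_{j\in R}$ takes at most $M^r$ values on $S$, and it determines $u(G-Z)$. Let $S'\subseteq S$ be the set on which it takes its most frequent value. Then $|S'|\ge\upsilon^ke^{-D'}$, where $D'=D+r\ln M$. On $S'$, each $z_j\cdot u$ differs from $x_j$ by a constant. It therefore stays in an interval of length $Q-1$.

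Put $\eta=Q^{-s}/s$. Choose a maximal set $I$ of message coordinates for which some assignment to $I$ has relative frequency at least $(e^\eta/\upsilon)^{|I|}$ in $S'$. The empty set qualifies, so $I$ exists. No assignment has frequency above $e^{D'}\upsilon^{-|I|}$, and hence $|I|\le D'/\eta$. Let $S''\subseteq S'$ consist of the messages with the chosen assignment.

Let $T$ be disjoint from $I$, with $1\le|T|\le s$. By maximality, every assignment to $T$ has frequency less than $(e^\eta/\upsilon)^{|T|}$ in $S''$. If one assignment did not occur, the frequencies would sum to less than
$$(1-\upsilon^{-|T|})\,e^{\eta|T|}\le(1-Q^{-s})\,e^{Q^{-s}}\le1,$$
which is impossible. So every assignment to $T$ occurs in $S''$.

Apply this to $T=\operatorname{supp}(z_j)\setminus I$, if this set is non-empty. The largest and smallest values of $z_j\cdot u$ on $S''$ differ by exactly $(\upsilon-1)\sum_{i\notin I}|(z_j)_i|$. This number is therefore at most $Q-1$. Thus the matrix $G_0$, obtained from $Z$ by setting the rows in $I$ to zero, is admissible.

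The matrix $L=(G-Z)+(Z-G_0)$ has rank at most $r+|I|$. The vector $uL$ is determined by $(\xi_j)_{j\in R}$ and $u_I$, so it takes at most $M^rQ^{|I|}$ values on $S$. Since
$$r\le2K_1D,\qquad|I|\le sQ^s(1+2K_1\ln M)D,$$
both conclusions hold with $K=\exp(O(Q^4\ln Q))$. ∎

In particular, the patterns of any memory are covered by $e^{KD}$ translates of the pattern set of one admissible generator.

**Remark 2.** The linear dependence on $D$ is optimal. Let $w=\lfloor(Q-1)/(\upsilon-1)\rfloor+1$ and $k=wn$. Split the message into $n$ blocks of length $w$, let $x_j$ be the sum of block $j$, and let $S$ contain all valid messages. Then $D=an$ for a constant $a>0$ depending on $Q$ and $\upsilon$.

For any admissible $G_0$, add up the rows of $G-G_0$ within each block. The result is $w\,\mathrm{Id}-A$, where every column of $A$ has $\ell_1$-norm at most $w-1$. This matrix is invertible, so $\operatorname{rank}(G-G_0)=n=D/a$. For $\upsilon=2$ we have $a=-\ln(1-2^{-Q})$. Hence $K(Q)\ge2^Q-1$, and the constant must be at least exponential in $Q$.

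**Remark 3.** When $\upsilon=Q$, an admissible column is $0$ or $\pm e_i$. So any set of $Q^ke^{-D}$ patterns in dimension $k$ comes from a repetition code with signs, up to a perturbation of rank $KD$. This is a stability theorem for Odlyzko's bound. It has no analogue over a finite field, where every $k$-dimensional subspace has $Q^k$ points.

## V. Recall Phase

We now compare subspace memories with linear codes. Throughout, $K$ is the constant of Theorem 9.

### A. Minimum distance of patterns

Correcting a linear number of adversarial errors requires linear minimum distance, whatever recall algorithm is used. The next theorem gives its cost.

**Theorem 10.** *Consider a memory with $\operatorname{rank}G=k$ in which any two patterns differ in at least $\delta n$ positions, where $4Q/k\le\delta\le1$. Then*
$$D\ge\frac{k\,\delta\ln(2Q/\delta)}{8Q(K+1)} .$$
*Conversely, for all $k\le n$ and $0<\delta\le1/4$, there is a memory with $\operatorname{rank}G=k$, distance at least $\delta n$ and $D\le2k\delta\ln\frac{e\upsilon}{2\delta}$.*

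*Proof.* Write $G=G_0+L$ as in Theorem 9. The matrix $G_0$ has at most $(Q-1)n$ non-zero entries. So there is a set $T$ of $\lceil k/2\rceil$ rows, each with at most $2(Q-1)n/k$ non-zero entries.

Partition $S$ according to the value of $uL$ and the symbols of $u$ outside $T$. The largest part has at least $e^{-(K+1)D}\upsilon^{|T|}$ elements. Let $t=\lfloor\delta k/(4Q)\rfloor$, so that $t\ge\delta k/(8Q)$. If two messages in this part differed in at most $2t$ symbols, their patterns would differ in at most $4t(Q-1)n/k<\delta n$ positions. Hence the Hamming balls of radius $t$ around these messages, taken in $[\upsilon]^T$, are disjoint. It follows that
$$e^{(K+1)D}\ge\binom{|T|}{t}\ge\Big(\frac k{2t}\Big)^t\ge\Big(\frac{2Q}\delta\Big)^t,$$
which proves the lower bound.

For the converse, choose $S$ greedily with minimum distance at least $2\delta k$. Each choice excludes at most $(e\upsilon/(2\delta))^{2\delta k}$ messages, which gives the stated deficiency. Repeat every message symbol $\lfloor n/k\rfloor\ge n/(2k)$ times and pad with zeros. ∎

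**Remark 4.** The bound does not weaken as $n/k$ grows. Over a finite field, lengthening a code provides distance without losing any message. Over the reals, adding neurons cannot remove the exponential loss.

### B. Pattern completion

Suppose that each neuron is revealed independently with probability $p\in(0,1)$ and erased otherwise. We say that *linear completion succeeds* if the revealed entries determine a unique point of the affine hull of the patterns. This is necessary for any set of linear constraints to determine the erased entries.

The Shannon capacity of this channel is $p$ symbols per neuron. When $Q$ is a prime power, random linear codes over $\mathbb F_Q$ reach it by linear completion, with $Q^{pn-o(n)}$ codewords.

**Theorem 11.** *Let $\gamma=1/(200K\ln Q)$. If linear completion succeeds with probability at least $1/2$ for a set of $C$ patterns in $[Q]^n$, then*
$$\log_QC\le pn-\gamma\,p(1-p)\,n+2 .$$

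*Proof.* View the patterns as a systematic memory with $\upsilon=Q$, where $k$ is the dimension of their affine hull. Completion succeeds exactly when the revealed columns of $G$ have rank $k$. In particular, at least $k$ neurons are revealed with probability at least $1/2$. Every median of a binomial variable is within $1$ of its mean, so
$$\log_QC\le k\le pn+1 .$$

Put $\sigma=p(1-p)n$. If $\gamma\sigma\le1$ we are done. Suppose that $\gamma\sigma>1$ and that the claimed bound fails. Then $D\le(\gamma\sigma+1)\ln Q\le2\gamma\sigma\ln Q$. Theorem 9 gives $G=G_0+L$ with $\operatorname{rank}L\le\sigma/100$.

Every column of $G_0$ is $0$ or $\pm e_i$. Let $n_i$ be the number of columns equal to $\pm e_i$, and let $Y$ count the indices $i$ for which none of these columns is revealed. The revealed columns of $G$ have rank at most $k-Y+\operatorname{rank}L$. Success therefore requires $Y\le\sigma/100$.

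The variable $Y$ is a sum of independent indicators. Since $\sum_in_i\le n$, convexity gives
$$\mathbb EY=\sum_i(1-p)^{n_i}\ge k(1-p)^{n/k}.$$
We have $k>pn-\gamma\sigma\ge pn(1+p)/2$, and so $n/k\le1+2(1-p)/p$. Using $(1-p)^{(1-p)/p}\ge1/e$, we obtain
$$\mathbb EY\ge\frac{pn}2\cdot\frac{1-p}{e^2}\ge\frac\sigma{15}.$$
By Chebyshev's inequality, the probability of success is at most
$$\Pr\{Y\le\tfrac12\mathbb EY\}\le\frac4{\mathbb EY}\le\frac{60}\sigma<60\gamma<\frac12 .$$
This is a contradiction. ∎

**Remark 5.** The recall rules of [1] estimate the noise $z$ from $Wz$, where $W$ is the constraint matrix. Theorem 11 applies to any such rule that removes unclipped integer noise of arbitrary magnitude, even if it is told the noisy positions. Indeed, the affine hull is rational. When linear completion fails, some non-zero integer vector supported on those positions has $Wz=0$ and cannot be detected. The theorem does not cover recall rules that exploit the bounded range of the states or of the noise.

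## VI. Conclusions and Future Works

We proved that a real generator of deficiency $D$ is within rank $O(D)$ of a sparse integer generator that never overflows. Near full capacity, sparsity is therefore a consequence of the model, and the sparse constraints can be learned. The same structure shows that real subspace memories with a fixed alphabet lose an exponential factor against linear codes, both in worst-case error correction and in linear completion.

Our results do not describe all memories of exponential capacity. The rank bound becomes trivial when $D\ge k/K$, so a memory with $1.01^k$ patterns is outside their scope. We do not know whether such a memory must have approximately sparse constraints, or a sparse description with hidden neurons.

The constants are also far from practical. Remark 2 forces exponential growth in $Q$ for binary messages, but for $\upsilon=Q$ an absolute constant may suffice. Finally, it would be useful to find the exact capacity of linear completion, and to replace the search in Algorithm 1 by a local online rule.

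## Appendix A: Number of Examples

We prove Lemma 1. The vector $(u,x)$ has entries in $[Q]$. Hence $\psi(\phi(u,x))$ is $1$-periodic and $2\pi Q$-Lipschitz in each of the $k+n+1$ coefficients of $\phi$. Take a grid of mesh at most $\alpha/(8\pi Q(k+n+1))$ in the coefficient torus. It has $\exp(O(n\ln(nQ)))$ points, and it approximates each of these functions uniformly within $\alpha/4$. By Hoeffding's inequality, the empirical mean at a given grid point deviates by more than $\alpha/2$ with probability at most $2e^{-N\alpha^2/8}$.

For the quadratic functions, it suffices to estimate each entry of $\mathbb E(u-\mu)(u-\mu)^T$ within $\alpha/k$. By Hoeffding's inequality, a given entry fails with probability at most $2\exp(-8N\alpha^2/(k^2Q^4))$. Since $1/\alpha=O(Q^6)$ and $k\le n$, a union bound over the grid points and the entries proves the lemma. ∎

## Appendix B: Second Moments

We prove Lemma 5. We may assume $\beta>0$. Hoeffding's lemma gives $\mathbb E\,e^{w\cdot(\tilde u-\mu)}\le e^{Q^2|w|^2/8}$ for every $w$. Let $\omega$ be a standard Gaussian vector, let $\sigma_i$ be the singular values of $\Gamma$, and put $\lambda=1/(Q^2\beta^2)$. Then
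$$\mathbb E\,e^{\lambda|\Gamma(\tilde u-\mu)|^2}=\mathbb E\,e^{\sqrt{2\lambda}\,\omega\cdot\Gamma(\tilde u-\mu)}\le\mathbb E\,e^{\lambda Q^2|\Gamma^T\omega|^2/4}=\prod_i\Big(1-\frac{\lambda Q^2\sigma_i^2}2\Big)^{-1/2}.$$
Since $(1-y)^{-1/2}\le e^y$ for $0\le y\le\frac12$, the product is at most $\exp(\lambda Q^2\|\Gamma\|_F^2/2)$. Apply Lemma 2 with $J=\emptyset$ and $\Psi=\lambda|\Gamma(u-\mu)|^2$, and divide by $\lambda$. ∎
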